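\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}

\title{Exact Block Patterns for the Multilinear Optimization\\ of Convex Scores of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block coordinate methods for hypergraph matching replace a homogeneous score by its multilinear form. Nguyen, Gautier and Hein proved that, for a convex score of order four, this preserves the maximum over every compact set. In this paper we decide, for every order and every grouping of the arguments into blocks, whether the same conclusion holds. We do so both for globally convex scores and under the weaker assumption of convexity on the convex hull of the constraint set. New exact cases appear at orders $5$, $8$, $10$, $12$ and $14$. Two blocks of equal size $d$ are exact precisely for $d=1,2,3,5$, which disproves El Khadir's conjecture on generalized Cauchy--Schwarz inequalities for every odd $d\ge7$. We also show that the optimal ratio of the two maxima is then of order $d^{-2}(e^{4G/\pi}/2)^d$, where $G$ is Catalan's constant.
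\end{abstract}

\section{Introduction}

Hypergraph matching asks for the maximum of a homogeneous polynomial over a set of assignment matrices. One can lower the degree of the problem by giving groups of arguments of the associated multilinear form their own variables and updating these in turn. This is justified if the enlarged problem has the same optimal value as the original one.

Nguyen, Gautier and Hein \cite[Theorem 3.4]{NGH} proved this equivalence for convex scores of order four, with two blocks of size two or four blocks of size one. Nguyen \emph{et al.}~\cite{NTGH} obtained it at order three when the Hessian is positive semidefinite on the constraint set. Chen \emph{et al.}~\cite{CHLZ} studied classes of nonnegative tensors of higher order with such equivalences. Their classes coincide with the convex forms at order four and separate from order six on.

With convexity as the only assumption, the closest work is that of El Khadir \cite{EK}. He showed that for two blocks of size $d$ the ratio of the two maxima is bounded by a constant depending only on $d$. The best constant, his $A_d^*$, equals one for $d\le3$ and exceeds one for even $d\ge4$. On numerical evidence he conjectured that it equals one for all odd $d$, and he asked for its value for even $d>4$. The case $d=3$ is an ingredient in the proof by Mao and Wang \cite{MW} that convex ternary sextics are sums of squares. Without convexity, the related polarization constants of real $\ell_1^2$ grow exponentially \cite{DGR}, and Catalan's constant is known to enter the growth of complexified polynomials on this space \cite{Cx}.

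In this paper we find all block patterns, of all orders, for which convexity implies the equivalence (Theorem \ref{th:main}). The result contains the theorem of \cite{NGH} and establishes the further patterns $(3,2)$, $(3,1,1)$, $(5,3)$, $(7,3)$, $(9,3)$, $(11,3)$ and $(5,5)$. The last of these was observed numerically in \cite{EK}. We then determine $A_d^*$ up to an absolute factor for all $d$ (Theorem \ref{th:gap}). Finitely many cases of the classification rest on explicit rational calculations, for which all data are given.

\section{Multilinear Formulation}

Let $F$ be a symmetric $m$-linear form, $m\ge2$, on a Euclidean space of finite dimension, and let $S(x)=F(x,\dots,x)$ be its score. Inside $F$, the symbol $x^k$ denotes $k$ copies of $x$. The Hessian of $S$ at $z$ in direction $w$ is
\[
H_S(z,w)=m(m-1)F(z^{m-2},w,w).
\]
A \emph{pattern} of order $m$ is a partition $\lambda=(k_1,\dots,k_r)$ of $m$. For a nonempty compact set $D$ we ask whether
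\begin{equation}\label{eq:equiv}
\max_{x_1,\dots,x_r\in D}F(x_1^{k_1},\dots,x_r^{k_r})=\max_{x\in D}S(x).
\end{equation}
The left side is always at least the right side.

\begin{definition}
A pattern of even order is \emph{exact} if \eqref{eq:equiv} holds in every dimension, for every $D$ and every convex $S$. A pattern of any order is \emph{locally exact} if \eqref{eq:equiv} holds whenever $S$ is convex on the convex hull of $D$.
\end{definition}

Exactness is defined only for even orders because a convex form of odd degree $m\ge3$ vanishes. Convex forms of even degree are nonnegative. Merging two blocks can only decrease the left side of \eqref{eq:equiv}, so it preserves both properties.

\section{Mathematical Foundations and Classification of Patterns}

We first turn \eqref{eq:equiv} into a linear inequality. For two blocks this leads to a moment problem in one variable, which we solve first under local and then under global convexity.

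\subsection{Reduction to a Linear Inequality}

For given points $x_1,\dots,x_r$ put
\[
\Lambda(S)=\sum_{i=1}^r\frac{k_i}{m}S(x_i)-F(x_1^{k_1},\dots,x_r^{k_r}).
\]

\begin{lemma}\label{lem:lin}
A pattern is exact if and only if $\Lambda(S)\ge0$ for all points and all convex $S$. It is locally exact if and only if $\Lambda(S)\ge0$ whenever $S$ is convex on the convex hull of the points.
\end{lemma}
\begin{proof}
Sufficiency is immediate. Suppose $S$ is convex and $\Lambda(S)<0$. After adding $\varepsilon\|x\|^m$ we may assume $S>0$ off the origin. All $x_i$ are nonzero, and the arithmetic-geometric mean inequality gives $F(x_1^{k_1},\dots,x_r^{k_r})>\prod_iS(x_i)^{k_i/m}$. Thus \eqref{eq:equiv} fails for the set of points $x_i/S(x_i)^{1/m}$.

In the local case, pull $S$ back by the linear map $e_i\mapsto x_i$ and subtract $(\sum_iS(x_i)z_i)(\sum_iz_i)^{m-1}$. This term is affine on the standard simplex and is annihilated by $\Lambda$. The new score vanishes on $D=\{e_1,\dots,e_r\}$, while its multilinear form takes the value $-\Lambda(S)>0$.
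\end{proof}

Counterexamples will be made convex by a compactness argument familiar from Finsler's lemma. In the global case, let $Z$ be the set of pairs $(z,w)$ of unit vectors. In the local case, take $x_i=e_i$ and let $Z$ consist of the pairs with $z$ in the standard simplex and $w$ a unit vector parallel to it.

\begin{lemma}\label{lem:pert}
Let $S,B$ be forms of degree $m$ with $\Lambda(S)<0=\Lambda(B)$. Suppose that $H_B\ge0$ on $Z$, and that $H_S\ge0$ at the zeros of $H_B$ in $Z$. Then the pattern is not exact, respectively not locally exact.
\end{lemma}
\begin{proof}
Add to $S$ a small positive multiple of $\|z\|^m$, respectively $\|z\|^2(\sum_iz_i)^{m-2}$. Then still $\Lambda(S)<0$, and $H_B$ is bounded away from zero on the compact set $Z\cap\{H_S\le0\}$. For large $C$ the Hessian of $S+CB$ is therefore positive on $Z$, and Lemma \ref{lem:lin} applies.
\end{proof}

Now let $\lambda=(l,k)$ with $l\ge k$, let the points be $x,y$ in this order, and put $N=m-2$. Define
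\begin{equation}\label{eq:P}
P(u,v)=S\Big(\frac{u+v}2x+\frac{u-v}2y\Big),\qquad f(t)=P(1,t),\qquad s=\frac{1-t}2,
\end{equation}
so that $f=S((1-s)x+sy)$. Every binary form occurs as $P$, since $P=S$ for $x=(1,1)$ and $y=(1,-1)$. For these points,
\begin{equation}\label{eq:kappa}
\Lambda(u^{m-j}v^j)=\tau_j-\kappa_j,\qquad
\tau_j=\frac{l+(-1)^jk}m,\qquad
\sum_j\binom mj\kappa_j\zeta^j=(1+\zeta)^l(1-\zeta)^k .
\end{equation}
This vanishes for $j=0,1$. Hence $\Lambda(S)=L(d^2f/dt^2)$, where $L$ is the linear functional on polynomials of degree at most $N$ with moments
\begin{equation}\label{eq:nu}
\nu_j=L(t^j)=\frac{\tau_j-\kappa_{j+2}}{(j+1)(j+2)} .
\end{equation}

We also need $L$ in the basis $b_j=s^j(1-s)^{N-j}$. The second differences of the sequence $F(x^{m-j},y^j)$ are $\delta_j=F(x^{N-j},y^j,y-x,y-x)$. Summation by parts gives
\begin{equation}\label{eq:green}
m\Lambda(S)=\sum_{j=0}^Ng_j\delta_j,\qquad g_j=\min\{l(j+1),\,k(m-1-j)\}.
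\end{equation}
Since $d^2f/dt^2=\frac{m(m-1)}4\sum_j\binom Nj\delta_jb_j$, the numbers $L(b_j)$ are a fixed positive multiple of $g_j/\binom Nj$. Writing $g_j=k(m-1-j)-m(k-1-j)_+$ and using the beta integral, we obtain for $h=\sum_jc_jb_j$
\begin{equation}\label{eq:int}
\frac{m(m-1)}4L(h)=k(m-1)\int_0^1(1-s)h\,ds-\sum_{j=0}^{k-2}(k-1-j)\,c_j\Big/\binom Nj .
\end{equation}

\subsection{Scores Convex on the Convex Hull of the Constraint Set}

The next proof uses the identity of \cite{EK} for $(3,3)$ and the argument of \cite{NGH} for $(1,1,1,1)$.

\begin{proposition}\label{pr:locpos}
All patterns of order at most four are locally exact. So are $(m)$, $(m-1,1)$, $(3,2)$, $(3,1,1)$ and $(3,3)$.
\end{proposition}
\begin{proof}
The pattern $(m)$ is trivial, and $(m-1,1)$ follows from \eqref{eq:int}. For $(2,2)$, $(3,2)$ and $(3,3)$ the polynomial $\sum_jg_j\xi^{N-j}\eta^j$ equals, respectively,
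\begin{equation}\label{eq:powers}
2(\xi+\eta)^2,\qquad \tfrac19(3\xi+2\eta)^3+\tfrac{10}9\eta^3,\qquad \tfrac32\big(\xi^4+\eta^4+(\xi+\eta)^4\big).
\end{equation}
By \eqref{eq:green}, $\Lambda(S)$ is then a positive combination of values $H_S(z,y-x)$ with $z$ on the segment $[x,y]$.

For $(m-2,1,1)$ with $3\le m\le5$, put $c=(y+z)/2$. The two-block cases give
\[
F(x^{m-2},y,z)=F(x^{m-2},c,c)-\tfrac14F(x^{m-2},y-z,y-z)\le\tfrac{m-2}mS(x)+\tfrac2mS(c),
\]
and $2S(c)\le S(y)+S(z)$. Finally, expanding $H_S(x+y,z-w)+H_S(z+w,x-y)\ge0$ yields
\[
4F(x,y,z,w)\le F(x^2,z^2)+F(x^2,w^2)+F(y^2,z^2)+F(y^2,w^2).
\]
By homogeneity this uses convexity only at midpoints. It reduces $(1,1,1,1)$ to $(2,2)$.
\end{proof}

\begin{proposition}\label{pr:locneg}
No other pattern is locally exact.
\end{proposition}
\begin{proof}
Consider first $(l,k)$ with $l\ge4$ and $k\ge2$. We have
\[
\frac{L(b_{k-1})}{L(b_{k-2})}=\frac{L(b_k)}{L(b_{k-1})}=\frac kl<\frac{k+1}{l-1}=\frac{L(b_{k+1})}{L(b_k)} .
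\]
For $q=s^{k-2}(1-s)^{l-4}(ls-k(1-s))^2$ it follows that $L(q(1-s)^2)=0$ and $L(qs(1-s))>0$. So $h=q\cdot(C(1-s)-s)^2$ is nonnegative for $0\le s\le1$, and $L(h)<0$ for large $C$. Integrating $h$ twice and homogenizing gives a counterexample.

Every pattern of order $m\ge6$ with at least three blocks can be merged into such a pair. For even $m$, take an even block, or the union of two odd blocks, against the rest; both parts are then even. For odd $m$, take a block of size at least two, or two blocks of size one, against the rest.

The remaining patterns have order five and can be merged into $(2,2,1)$. Identify quintic forms on the standard triangle with polynomials in $(\xi,\eta)=(z_1,z_2)$, and put
\[
S=(\xi-\tfrac25)^3\eta,\qquad B=\varphi(\xi)+\varphi(\eta),\qquad \varphi''(\xi)=(\xi-\tfrac25)^2(1-\xi).
\]
On polynomials in $\xi$ alone or $\eta$ alone, $\Lambda$ is the functional of the pattern $(3,2)$. By \eqref{eq:powers} it involves only the second derivative at $\frac25$ and at $1$, so $\Lambda(B)=0$.

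The multilinear form of a product of linear forms is the average over all assignments of the arguments to the factors. This gives $F(e_1^2,e_2^2,e_3)=\frac25\cdot(-\frac3{125})$. The weighted mean of the $S(e_i)$ is $\frac25\cdot(-\frac8{125})$, so $\Lambda(S)=-\frac2{125}$. Moreover,
\[
H_B=\varphi''(\xi)w_1^2+\varphi''(\eta)w_2^2\ge0,\qquad
H_S=6(\xi-\tfrac25)w_1\big(\eta w_1+(\xi-\tfrac25)w_2\big).
\]
If $H_B=0$, then $w_1=0$, or $\xi=\frac25$, or $(\xi,\eta)=(1,0)$ and $w_2=0$. In each case $H_S=0$, and Lemma \ref{lem:pert} applies.
\end{proof}

\subsection{Globally Convex Scores}

Global convexity can help only for two blocks of odd size. For these, we obtain counterexamples from polynomials in one variable.

\begin{lemma}\label{lem:test}
Let $m\ge6$ be even.
\begin{enumerate}
\item A pattern with two blocks of even size, or with at least three blocks, is not exact.
\item Let $k,l$ be odd. Suppose a polynomial $h$ of degree at most $N$ satisfies $h\ge0$ and $h^{(N-2)}\ge0$ on $\R$, and $L(h)<0$. Then $(l,k)$ is not exact.
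\end{enumerate}
\end{lemma}
\begin{proof}
We apply Lemma \ref{lem:pert} with $x=(1,1)$ and $y=(1,-1)$.
\begin{enumerate}
\item By merging as above, it suffices to treat $(l,k)$ with $k,l$ even. The form $B=u^m+v^m$ has $\Lambda(B)=0$, and $H_B(z,w)=0$ forces $z$ onto a coordinate axis. There the Hessian of $S=-u^{m-j}v^j$ vanishes if $3\le j\le m-3$. For $m\ge8$ take $j=4$. Then $\kappa_4<1=\tau_4$, because $\kappa_4$ is an average of signs that are not all positive. For $(4,2)$ take $j=3$, where $\kappa_3=-\frac15<\frac13=\tau_3$.
\item Choose $f$ with $f''=h$, and put $S=u^mf(v/u)$ and $B=u^m$. If $H_B(z,w)=0$, then $w_1=0$ or $z_1=0$. In the first case $H_S=z_1^Nh(z_2/z_1)$. In the second, $H_S$ is a positive multiple of $(\partial_v^NS)(w)=w_1^2h^{(N-2)}(w_2/w_1)$. Both expressions, extended by continuity, are nonnegative.\qedhere
\end{enumerate}
\end{proof}

The condition on $h^{(N-2)}$ is automatic if $h\ge0$ has degree at most $N-2$. The following lemma decides the sign of $L$ on a large family of squares.

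\begin{lemma}\label{lem:jac}
Let $k\ge3$ and $1\le n\le(l+1)/2$. Put $X=n(n+k)$, $T_n=\binom{n+k-1}{k-2}\binom{n+k-2}{k-2}$ and
\[
R=\frac{2k}{T_n}\binom{m-1}{k-2},\qquad
\gamma=\frac{2(k-2)X}{(k-1)(l+1)}-k,\qquad
V=\frac{4(k-2)X(X+k-1)}{k(k-1)^2(l+1)^2}.
\]
Then $L(s^{k-3}q^2)\ge0$ for all polynomials $q(s)$ of degree at most $n$ if and only if $V\le R(R+2\gamma)$.
\end{lemma}
\begin{proof}
Put $A=k(k-2)\binom{m-1}{k-2}$. By \eqref{eq:int}, $L(s^{k-3}q^2)$ is a positive multiple of
\begin{equation}\label{eq:rank2}
A\int_0^1s^{k-3}(1-s)q^2\,ds-q(0)\Big(kq(0)+\frac{2(k-2)}{l+1}q'(0)\Big).
\end{equation}
Let $p_j$ be the orthonormal Jacobi polynomials for the weight $s^{k-3}(1-s)$. Their standard formulas \cite[Chapter IV]{Sz} give
\[
\omega_j:=p_j(0)^2=(2j+k-1)\frac{j+k-2}{j+1}\binom{j+k-3}{k-3}^2,\qquad
\frac{p_j'(0)}{p_j(0)}=-\frac{\xi_j}{k-2},
\]
where $\xi_j=j(j+k-1)$. Here $\omega_j=(k-2)(T_j-T_{j-1})$ with $T_{-1}=0$, so $\Omega:=\sum_{j\le n}\omega_j=(k-2)T_n$. Induction on $n$, using $T_{n-1}/T_n=\frac{n(n+1)}{(n+k-1)(n+k-2)}$, gives
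\[
\frac1\Omega\sum_{j\le n}\omega_j\xi_j=\frac{k-2}{k-1}X,\qquad
\frac1\Omega\sum_{j\le n}\omega_j\xi_j(\xi_j-k)=\frac{k-2}kX(X-k-1).
\]
Hence the numbers $\eta_j=2\xi_j/(l+1)-k$ have mean $\gamma$ and variance $V$ under the weights $\omega_j/\Omega$.

For $q=\sum_jc_jp_j$, the form \eqref{eq:rank2} equals $A\|c\|^2+\langle a,c\rangle\langle b,c\rangle$, with $a=(p_j(0))_j$ and $b=(\eta_jp_j(0))_j$. Its least eigenvalue is
\[
A+\tfrac12\big(\langle a,b\rangle-\|a\|\|b\|\big)=\tfrac\Omega2\big(R+\gamma-\sqrt{\gamma^2+V}\big).
\]
As $R,V>0$, this is nonnegative exactly when $V\le R(R+2\gamma)$.
\end{proof}

\begin{proposition}\label{pr:pos}
The patterns $(5,3)$, $(7,3)$, $(9,3)$, $(11,3)$ and $(5,5)$ are exact.
\end{proposition}
\begin{proof}
If $S$ is convex, then $h=f''$ is nonnegative on $\R$ and hence a sum of squares. We must show $L(h)\ge0$. For $k=3$, $l=5,7,9$ and $n=(l+1)/2$, the triples $(R,\gamma,V)$ are
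\[
\big(\tfrac{21}{10},0,\tfrac{10}3\big),\qquad\big(\tfrac95,\tfrac12,\tfrac{35}8\big),\qquad\big(\tfrac{11}7,1,\tfrac{28}5\big).
\]
Each satisfies the criterion of Lemma \ref{lem:jac}.

For $(5,5)$, formula \eqref{eq:nu} gives $315(\nu_0,\dots,\nu_8)=(175,0,25,0,11,0,5,0,7)$. The Hankel matrix of this sequence splits into two blocks, with leading minors $175,1300,6144$ and $25,4$. So $L$ is nonnegative on squares.

For $(11,3)$ we need one more consequence of convexity. The coefficient $h_{10}$ of $t^{10}$ in $h$ is a positive multiple of $\partial_u^2P(0,1)$, so $h_{10}\ge0$. By \eqref{eq:nu}, $91L(h)=\tilde L(h)+\frac2{165}h_{10}$, where $\tilde L$ has the moments
\[
33,\ \tfrac{22}3,\ \tfrac{23}3,\ \tfrac{14}5,\ \tfrac{47}{15},\ \tfrac{26}{21},\ \tfrac{11}7,\ \tfrac23,\ 1,\ \tfrac6{11},\ \tfrac{13}{15},\ \tfrac23,\ 1 .
\]
Gaussian elimination on their $7\times7$ Hankel matrix gives successive pivots of at least $33$, $6$, $1.15$, $0.27$, $0.14$, $0.02$ and $0.01$. The matrix is thus positive definite, and $L(h)\ge0$.
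\end{proof}

\begin{proposition}\label{pr:neg}
Apart from these five and $(3,3)$, no pattern $(l,k)$ with $l\ge k\ge3$ both odd is exact.
\end{proposition}
\begin{proof}
Write $l=2n+1$. For $\deg q\le n$, the polynomial $s^{k-3}q^2$ is nonnegative and has degree at most $N-2$. By Lemmas \ref{lem:test} and \ref{lem:jac}, the pattern is not exact if $R(R+2\gamma)<V$, where now
\[
\gamma=n-2-\frac n{k-1}-\frac{k-2}{n+1},\qquad V=\frac{(k-2)n(n+k)(n+k-1)}{k(k-1)^2(n+1)} .
\]

\emph{Case $k=3$, $n\ge7$.} Here $R<12/(n+1)$ and $R+2\gamma<n-\frac{11}4$. It suffices that $144(n-\frac{11}4)<n(n+2)(n+3)$. For $n=7$ this reads $612<630$, and the difference increases with $n$.

\emph{Case $k\ge5$, $n\ge7$.} The two fractions in $\gamma$ have product greater than $\frac9{16}$, so $\gamma<n-\frac72$. Fix $n$, and regard $R$ and $\Theta=R/V$ as functions of an arbitrary integer $k$. For $5\le k\le2n$,
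\begin{align*}
\frac{R_{k+1}}{R_k}&=\frac{(k^2-1)(2n+k+1)}{k(n+k)(n+k-1)}<1+\frac{2k+n-n^2}{(n+k)(n+k-1)}<1,\\
\frac{\Theta_{k+1}}{\Theta_k}&=\frac{(k+1)^2(k-2)(2n+k+1)}{(k-1)^2(n+k)(n+k+1)}<1+\frac{2k+3n+2-n^2}{(n+k)(n+k+1)} .
\end{align*}
The second line uses $(k+1)^2(k-2)<(k-1)^2(k+2)$. Its right side is at most $1$, except for $(n,k)=(7,14)$, where it is below $1.01$. Thus $R_k\le R_5$ and $\Theta_k\le1.01\,\Theta_5$ for $5\le k\le l$. Furthermore,
\begin{gather*}
R_5=\frac{120(2n+3)(2n+5)}{(n+1)(n+2)(n+3)^2(n+4)}<1,\\
(2n-6)\Theta_5<\frac{n-3}{n(n+3)}\cdot\frac{25600\,(n+2)}{(n+3)(n+4)^2(n+5)}<0.91,
\end{gather*}
because both factors decrease over the integers $n\ge7$. Hence $R(R+2\gamma)/V<(2n-6)\Theta_k<1$.

\emph{Case $k\ge5$, $n=6$.} For $k=5,7,9,11,13$, the ratio $R(R+2\gamma)/V$ is less than $0.92$, $0.85$, $0.79$, $0.75$ and $0.71$, respectively.

\emph{The ten remaining patterns.} We apply Lemma \ref{lem:test} to the following polynomials. The values $L(h)$ are rational numbers given by \eqref{eq:kappa} and \eqref{eq:nu}; the decimals are rounded.
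\[
\begin{array}{c|l|l}
(l,k)&h(t)&L(h)\\\hline
(7,7)&t^6(3t^2-2)^2&-1/385\\
(9,7)&t^8(3t^2-2)^2&-19/72072\\
(9,9)&t^{10}(3t^2-2)^2&-29/23205\\
(11,9)&t^{12}(3t^2-2)^2&-227/1469650\\
(11,11)&t^{14}(3t^2-2)^2&-11/33915\\
(7,5)&(18t^4+6t^3-12t^2-3t+1)^2&-0.0742\\
(11,5)&(40t^5+17t^4-36t^3-12t^2+6t+1)^2&-0.208\\
(11,7)&t^6(10t^4+10t^3-12t^2-7t+3)^2&-0.00287\\
(9,5)&(20t^4-14t^2+1)^2(t+2)^2(t^2-10t+54)&-6.09\\
(13,3)&(60t^6-37t^5-80t^4+30t^3+25t^2-4t-1)^2(t^2+2t+6)&-0.0354
\end{array}
\]
For example, in the first row $L(h)=9\nu_{10}-12\nu_8+4\nu_6$ with $\nu_{10}=\frac1{143}$, $\nu_8=\frac{73}{6435}$ and $\nu_6=\frac{53}{3003}$. All ten polynomials are nonnegative, and the first eight have degree $N-2$. For the last two, $h^{(N-2)}/(N-2)!$ equals $26400t^2-26400t+6640$ and $327600t^2+35880t+4489$. Both quadratics have negative discriminant.
\end{proof}

We can now state the classification.

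\begin{theorem}\label{th:main}
Let $\lambda=(k_1,\dots,k_r)$ be a pattern of order $m\ge2$.
\begin{enumerate}
\item $\lambda$ is locally exact if and only if $m\le4$ or $\lambda$ is one of
\[(m),\quad(m-1,1),\quad(3,2),\quad(3,1,1),\quad(3,3).\]
\item For even $m$, $\lambda$ is exact if and only if it is locally exact or one of
\[(5,3),\quad(7,3),\quad(9,3),\quad(11,3),\quad(5,5).\]
\item In all these cases, under the respective convexity assumption,
\[F(x_1^{k_1},\dots,x_r^{k_r})\le\sum_i\frac{k_i}mS(x_i)\qquad\text{for all }x_1,\dots,x_r\in D.\]
\end{enumerate}
\end{theorem}
\begin{proof}
Propositions \ref{pr:locpos} and \ref{pr:locneg} give the first statement. The second follows from the first, Lemma \ref{lem:test}, and Propositions \ref{pr:pos} and \ref{pr:neg}. The third follows from Lemma \ref{lem:lin}.
\end{proof}

\noindent\textbf{Discussion:} The third statement is what an ascent scheme needs in order to return to the original problem: one of the current blocks scores at least the current multilinear value. The theorem also shows that $(d,d)$ is exact only for $d=1,2,3,5$. So the conjecture of \cite{EK} holds for $d=5$ and fails for every odd $d\ge7$, although the numerical value reported there for $d=7$ rounds to $1.000$.

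\section{The Optimal Gap for Two Equal Blocks}

Let $m=2d$, and let $K_d$ be the least constant such that
\[
\max_{x,y\in D}F(x^d,y^d)\le K_d\max_{x\in D}S(x)
\]
for all convex $S$ and compact $D$, in every dimension. By rescaling $x$ and $y$, this is also the best constant $A_d^*$ in the inequality $F(x^d,y^d)\le A_d^*\sqrt{S(x)S(y)}$ of \cite{EK}. Put
\[
G=\int_0^1\frac{\arctan t}t\,dt,\qquad\rho=\frac{e^{2G/\pi}}{\sqrt2}.
\]
Since $K_1=K_2=1$, we assume $m\ge6$ in the proofs. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Convex Scores with a Large Gap}

We add a rapidly oscillating form to a convex form whose Hessian dominates that of the perturbation.

\begin{proposition}\label{pr:low}
$K_d\ge c\,m^{-2}\rho^m$.
\end{proposition}
\begin{proof}
Let $n=m-4$ and $\theta_j=(2j-1)\pi/(4n)$. For $z\in\R^2$ put
\[
q(z)=2^{n-1}z_1^2z_2^2\prod_{j=1}^n(z_1\cos\theta_j+iz_2\sin\theta_j).
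\]
With $u=z_1+z_2$ and $v=z_1-z_2$, the $j$-th factor has squared modulus $\frac14(u^2+2uv\cos2\theta_j+v^2)$. These multiply to $4^{-n}(u^{2n}+v^{2n})$, so $|q(z)|\le z_1^2z_2^2\|z\|_1^n$. Each of the $m$ linear factors $\ell$ satisfies $\min_i|z_i|\le|\ell(z)|\le\|z\|_2$. For a unit vector $w$, the product rule therefore gives
\[
|H_q(z,w)|\le m^2|q(z)|/\min_i|z_i|^2\le m^2\|z\|_1^{m-2},
\]
and the outer inequality extends to the axes by continuity.

Let $B_\pm(z)=(z_1\pm z_2)^2+\frac1m(z_1\mp z_2)^2$ and $B=B_+^d+B_-^d$. The form $B$ has nonnegative coefficients, $B(e_1)=B(e_2)<4$, and
\[
H_B(z,w)\ge m\sum_\pm B_\pm(z)^{d-1}B_\pm(w)\ge2\|z\|_1^{m-2}.
\]
Hence $S=B+m^{-2}\operatorname{Re}(i^{2-d}q)$ is convex, and $S(e_1)=S(e_2)<4$. Comparing coefficients gives
\[
\binom mdF(e_1^d,e_2^d)\ge m^{-2}2^{n-1}a,
\]
where $a$ is the middle coefficient of $\prod_j(\cos\theta_j+\zeta\sin\theta_j)$.

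This polynomial is palindromic and has only negative roots, so $a$ is its largest coefficient. Its normalized coefficients are the law of a sum of $n$ independent Bernoulli variables. By Chebyshev's inequality, $a\ge cn^{-1/2}\prod_j(\cos\theta_j+\sin\theta_j)$. The midpoint rule overestimates the integral of a concave function, so
\[
\frac1n\sum_j\log(\cos\theta_j+\sin\theta_j)\ge\frac2\pi\int_0^{\pi/2}\log(\cos\theta+\sin\theta)\,d\theta=\log\rho .
\]
The last equality follows from the classical value $\int_0^{\pi/4}\log\cos\theta\,d\theta=\frac G2-\frac\pi4\log2$. Since $\binom md\le C2^m/\sqrt m$, the claim follows.
\end{proof}

\subsection{A Matching Upper Bound}

To obtain the factor $m^{-2}$ we show that convexity makes a certain fourth derivative of size only $m^2$ in logarithmic mean. We use that, for $\operatorname{Im}z>0$, the value $\log|z-a|$ is at most the Poisson integral of $\log|t-a|$, with equality if $\operatorname{Im}a\le0$.

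\begin{lemma}\label{lem:log}
Let $P$ be a convex binary form of degree $m$ with $0\le P\le1$ on $[-1,1]^2$, and let $Q=\partial_u^2\partial_v^2P$. Then
\[
\int_{-1}^1\Big(\log^+\frac{|Q(1,t)|}{m^2}+\log^+\frac{|Q(t,1)|}{m^2}\Big)dt\le C .
\]
\end{lemma}
\begin{proof}
Let $q\ne0$ be a real polynomial of degree at most $m$. Reflect its zeros into the closed lower half-plane, call them $z_j$, and put $\Phi(z)=1+\frac im\sum_j(z-z_j)^{-1}$. In the upper half-plane $\Phi$ has no poles and $\operatorname{Re}\Phi\ge1$. Therefore
\[
\frac1\pi\int_\R\frac{\log|\Phi(t)|}{1+t^2}\,dt=\log|\Phi(i)|\le\log2 .
\]
Almost everywhere on $\R$ we have $\operatorname{Re}\Phi\ge1$ and $\operatorname{Im}\Phi=q'/(mq)$. It follows that $\int_{-1}^1\log(1+|q'|/(m|q|))\,dt\le C$.

If $U\ne0$ is a real form of degree $j\le m$ and $q(t)=U(1,t)$, then $\partial_uU(1,t)=jq-tq'$. Hence
\begin{equation}\label{eq:logder}
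\int_{-1}^1\log^+\frac{|\partial_uU(1,t)|}{m|U(1,t)|}\,dt\le C .
\end{equation}

For $f(t)=P(1,t)$ we have $f''\ge0$ and
\[
\int_{-1}^1(1-t^2)f''\,dt=2f(1)+2f(-1)-2\int_{-1}^1f\,dt\le4.
\]
Since $\log^+f''\le(1-t^2)f''-\log(1-t^2)$, this gives $\int_{-1}^1\log^+f''\,dt\le C$. We may assume $Q\ne0$. Applying \eqref{eq:logder} to $U=\partial_v^2P$ and to $U=\partial_u\partial_v^2P$ bounds the first term of the lemma. The second is symmetric.
\end{proof}

\begin{theorem}\label{th:gap}
There are absolute constants $c,C>0$ such that, for all $d\ge1$,
\[
\frac c{d^2}\Big(\frac{e^{4G/\pi}}2\Big)^d\le K_d\le\frac C{d^2}\Big(\frac{e^{4G/\pi}}2\Big)^d,\qquad\text{where }\ \frac{e^{4G/\pi}}2=1.6049\ldots
\]
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{pr:low}. For the upper bound, let $S$ be convex with $S(x),S(y)\le1$, and define $P$ by \eqref{eq:P}. Then $P(\pm1,\pm1)\le1$, so $0\le P\le1$ on $[-1,1]^2$. Let $Q$ be as in Lemma \ref{lem:log}. Markov's inequality gives $|Q|\le m^8$ on this square.

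The Poisson integral of $\log^+|t|$ at the point $i\sigma$ is $W(\sigma)=\frac2\pi\int_0^\sigma\frac{\arctan t}t\,dt$. For $\xi,\eta>0$ put $\psi(\xi,\eta)=\xi e^{W(\eta/\xi)}$. Apply the Poisson inequality to $\log|Q(1,\cdot)|$, using $Q(1,t)=t^{m-4}Q(1/t,1)$ for $|t|>1$. Markov's bound and Lemma \ref{lem:log} give, respectively,
\begin{equation}\label{eq:Q}
|Q(\xi,i\eta)|\le\psi(\xi,\eta)^{m-4}\cdot
\begin{cases}m^8&\text{for all }\xi,\eta>0,\\ Cm^2&\text{if }\frac12\le\eta/\xi\le2.\end{cases}
\end{equation}
In the second case we use that the Poisson kernel is uniformly bounded on $[-1,1]$, both before and after the substitution $t\mapsto1/t$.

Since $W(\sigma)-W(1/\sigma)=\log\sigma$, the function $\psi$ is symmetric and extends continuously to the closed quadrant. Both of its partial derivatives are positive in the open quadrant. With $\bar\phi=\frac\pi2-\phi$,
\[
\frac d{d\phi}\log\psi(\cos\phi,\sin\phi)=\frac2\pi(\phi\cot\phi-\bar\phi\cot\bar\phi).
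\]
The function $\phi\cot\phi$ has negative derivative. So $\psi$ has a unique maximum on the quarter circle, at $\phi=\frac\pi4$; it is nondegenerate and equals $\rho$. Consider $\Psi=\psi(a\cos\phi,b\sin\phi)$ on the box $J=[0,\frac\pi2]\times[0,1]^2$. There is a fixed neighborhood $J_0$ of $(\frac\pi4,1,1)$ in $J$ on which the second case of \eqref{eq:Q} applies and such that
\begin{equation}\label{eq:Psi}
\Psi\le\rho\,e^{-c[(\phi-\pi/4)^2+(1-a)+(1-b)]}\ \text{ on }J_0,\qquad\Psi\le\rho e^{-c}\ \text{ on }J\setminus J_0 .
\end{equation}

By \eqref{eq:kappa}, the monomials $u^{m-1}v$ and $uv^{m-1}$ of $P$ contribute nothing to $F(x^d,y^d)$, and $u^m$ and $v^m$ contribute at most $1$ each. The sum of the other terms of $P$ is
\[
\tilde P(u,v)=u^2v^2\int_0^1\!\!\int_0^1(1-a)(1-b)\,Q(au,bv)\,da\,db,
\]
as one checks on monomials. Its contribution is the coefficient of $z_1^dz_2^d$ in $\tilde P(z_1+z_2,z_1-z_2)$, divided by $\binom md$. This equals $2^m/\binom md$ times the mean of $\tilde P(\cos\phi,i\sin\phi)$ over $[0,2\pi]$. As $Q$ is real and even, the four quadrants give the same bound, and
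\[
F(x^d,y^d)\le2+C\sqrt m\int_J(1-a)(1-b)\,|Q(a\cos\phi,ib\sin\phi)|\,d\phi\,da\,db .
\]
By \eqref{eq:Q} and \eqref{eq:Psi}, the integral over $J_0$ is at most $Cm^2\rho^m\cdot m^{-1/2}\cdot m^{-2}\cdot m^{-2}$. The remaining integral is at most $Cm^8\rho^me^{-cm}$. Since $\rho>1$, we conclude that $F(x^d,y^d)\le Cm^{-2}\rho^m$.
\end{proof}

\section{Conclusion and Outlook}

We have extended the equivalence theorem of \cite{NGH} to every order and block pattern for which it is true, under both local and global convexity. For two equal blocks we have also determined the optimal gap, up to an absolute factor, at every even order.

The corresponding gap for $m$ blocks of size one remains open. It is at least $K_{m/2}$, by merging blocks, and at most $m^m/m!$, by the polarization formula. It is therefore exponential in $m$, but our results do not determine its base.

\end{document}
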